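# Learning Rates Characterize the Egalitarian Solution in General Sum Repeated Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeat a finite game with unknown stochastic rewards, and each measures regret against the payoff that a bargaining solution assigns to it. For the egalitarian bargaining solution (EBS), the regret after $T$ rounds is known to be of order $T^{2/3}$. We show that this rate identifies the solution. Among symmetric, efficient solutions that are independent of irrelevant alternatives, the EBS is the only one with regret $o(T^{3/4})$.

More generally, we determine the minimax regret of *every* efficient and independent solution, up to a factor $O(\ln^2T)$ for fixed action sets. We assume neither continuity nor a welfare function. The regret exponents that occur are exactly $\{2/3\}\cup[3/4,1]$, and the exponent $2/3$ belongs exactly to the monotone path solutions.

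## 1 Introduction

Agents that learn to cooperate must decide how to share the gains. The sharing rule is usually chosen for its axioms, and its statistical cost is studied afterwards. Tossou et al. [1] proceed in this way. They select the EBS for properties such as independence of irrelevant alternatives (IIA) and monotonicity. They then show that, with $A$ joint-actions, it can be learned with regret $\tilde O(A^{1/3}T^{2/3})$ for both players, and that this is nearly optimal.

The rate is slower than the usual $\sqrt T$ because the EBS is discontinuous. One might therefore expect a smoother rule to be cheaper. This suggests reversing the order of the argument: **what does the regret of a sharing rule tell us about the rule?**

For efficient solutions satisfying IIA, we give three answers.

1. The regret of any such solution is determined by how it chooses between two joint-actions. One algorithm attains this regret for all of them (Theorems 1 and 2).
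2. A solution either follows a monotone path and has regret $\tilde\Theta(A^{1/3}T^{2/3})$, or it has regret $\Omega(A^{1/4}T^{3/4})$ (Theorem 3). The only symmetric solution of the first kind is the EBS. Thus every smoothing of the EBS that keeps these axioms is polynomially harder to learn.
3. Every exponent in $[3/4,1]$ occurs (Theorem 4).

**Related work.** The closest work is [1], which treats the EBS alone. Fair multi-agent bandits [2, 3] measure the loss in a scalar welfare, which can be small while one player loses a lot. Donahue et al. [4] study per-player regret for Stackelberg benchmarks. Han et al. [5] give finite-sample guarantees for the Kalai–Smorodinsky solution in supervised learning. All of these works fix the target first.

Kalai [6] and Thomson and Myerson [7] derive egalitarian and monotone path solutions from monotonicity axioms. The efficient versions used here are due to Chun and Peters [8]. Path solutions also arise from ex ante efficiency under uncertainty [9, 10]. We replace such axioms by a learning rate.

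Partial monitoring has a classification by regret exponents [11]. There the feedback structure varies, whereas here the benchmark varies. Describing a minimax rate by a modulus goes back to Donoho and Liu [12]. General moduli for multi-agent learning leave gaps between upper and lower bounds [13]. In our setting, IIA makes the bounds match.

We borrow four techniques:

- plausible sets, from [1];
- the ratio of regret to information, from [14];
- the hidden-arm lower bound, from [15];
- tracing choices along rotating budget lines, from revealed preference theory [16].

**Paper organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results with proof sketches, and Section 5 concludes. The appendix contains complete proofs.

## 2 Background and Problem Statement

Each of two players has at least three actions. There are $A$ joint-actions and a known horizon $T\ge A$. Joint-action $a$ yields a fresh reward pair from an unknown distribution with mean $\mu(a)\in[0,1]^2$. Both players see all actions and rewards. We consider self-play, where they run a common algorithm and may correlate through a public signal. Player $i$'s maximin value over mixed actions is $SV_i$.

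Realized rewards lie in $[-1,2]$. This includes the games of [1], whose rewards lie in $[0,1]$. The margin allows the noise to persist at extreme means. Any other positive margin changes only the constants, and we return to rewards in $[0,1]$ after Corollary 1.

Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm.

### 2.1 Solution concepts

**Definition 1 (Solution).** For finite $X\subset[-1,1]^2$, let
$$\langle X\rangle=\{y\ge0:\ y\le v\text{ for some }v\in\operatorname{conv}X\}.$$
A *problem* is a nonempty set of this form. A *solution* $F$ selects a point $F(S)\in S$ from each problem $S$. For a disagreement point $d$, put $F_d(X)=d+F(\langle X-d\rangle)$. The *value* of a game $M$ is $V(M)=F_{SV}(\{\mu(a)\}_a)$.

As in [1], the solution is thus applied to the advantage game and is individually rational. The problem is nonempty because both players can use their maximin policies.

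**Definition 2 (Axioms).** A solution is *admissible* if it satisfies:

- *Efficiency:* $F(S)$ is Pareto optimal in $S$.
- *IIA:* if $S'\subseteq S$ and $F(S)\in S'$, then $F(S')=F(S)$.

It is *symmetric* if $F(S)$ has equal coordinates whenever $S$ is invariant under exchanging the players.

These are Nash's axioms [17] without scale invariance.

**Definition 3 (Path solution).** A *path* is a coordinatewise nondecreasing map $\gamma:[0,2]\to[0,1]^2$ with $\gamma_1(s)+\gamma_2(s)=s$. The solution $F^\gamma$ takes the largest $s$ with $\gamma(s)\in S$ and selects the Pareto optimal point of $S$ that weakly dominates $\gamma(s)$.

The EBS is the path solution with $\gamma(s)=(s/2,s/2)$.

### 2.2 Performance criteria

**Definition 4 (Minimax regret).** For given action sets,
$$R_T(F)=\inf_{\text{algorithms}}\ \sup_M\ \max_i\ \mathbb E\sum_{t=1}^T\big(V_i(M)-r_{t,i}\big).$$
The *exponent* of $F$ is $\limsup_{T\to\infty}\ln R_T(F)/\ln T$.

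The *conflict* between two payoff vectors is
$$\kappa(p,q)=\min\{\max_i(p_i-q_i),\ \max_i(q_i-p_i)\}.$$
It is positive exactly when neither vector weakly dominates the other.

**Definition 5 (Switches).** All points below lie in $[0,1]^2$, and $\kappa(p,q)>0$.

- A *reward switch* is a tuple $(d,p,q',q)$ with $q'\le q$, $F_d\{p,q'\}=p$ and $F_d\{p,q\}=q$. Its size is $\epsilon=\|q-q'\|$, its gain is $G=\max_i(q_i-p_i)$, and its loss is $D=\max_i(p_i-q_i)$.
- A *threat switch* is a tuple $(d,d',p,q)$ with $F_d\{p,q\}=p$ and $F_{d'}\{p,q\}=q$, where $d$ and $d'$ differ in one coordinate. Its size is $\eta=\|d-d'\|$.

**Definition 6 (Moduli).** For $\xi\in(0,1]$, with empty suprema equal to zero, let
$$\varphi(\xi)=\sup_{\text{reward switches}}\min\Big\{G,\ D,\ \frac{D\xi}{\epsilon^2}\Big\},\qquad \psi(\xi)=\sup_{\text{threat switches}}\min\Big\{\kappa(p,q),\ \frac{\xi}{\eta^2}\Big\}.$$

**Example 1.** The table lists reward switches with $d=0$, $q=q'+(\epsilon,\epsilon)$ and small $L,\epsilon$. The first is the mechanism behind the lower bound of [1].

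| Solution | $p$ | $q'$ | Size | Regret forced |
|---|---|---|---|---|
| EBS | $(0,1)$ | $(0,0)$ | any $\epsilon$ | $T^{2/3}$ |
| Nash | $(\frac12,\frac12)$ | $(\frac12+L,\frac12-L)$ | $2L^2$ | $T^{3/4}$ |
| Utilitarian, ties toward equality | $(\frac12,\frac12)$ | $(\frac34,\frac14)$ | any $\epsilon$ | $T$ |

## 3 Methods Description

**Generic structure.** There need not be a plausible game that is optimistic for both players. We therefore let each player make its own optimistic proposal. The algorithm plays the proposal to which the other player objects least, relative to the information it provides.

Put
$$\xi=A/T,\qquad \rho=\max\{\varphi(\xi),\psi(\xi)\},\qquad \lambda=72\ln(4AT^2).$$

### 3.1 Construction of the plausible set

If $a$ has been played $N(a)$ times, let $C(a)=\sqrt{\lambda/N(a)}$. Take the interval of radius $C(a)/4$ around each empirical mean. Round its endpoints outward to multiples of $1/T$ and intersect it with $[0,1]$. The resulting length is at most $C(a)$.

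A game is *plausible* if all its means lie in these intervals. Rounding leaves finitely many possible plausible sets, so $F$ need not even be measurable.

### 3.2 Choosing between two optimistic policies

**Algorithm 1.** First play each joint-action $\lceil2\lambda\rho/\xi\rceil$ times. In each remaining round, play arbitrarily if no game is plausible. Otherwise:

1. For $i=1,2$, choose a plausible game $M_i$ whose value for player $i$ is within $\rho$ of the supremum over plausible games. Let $\pi_i$ be a distribution over joint-actions that attains $V(M_i)$ in $M_i$.
2. With $u=V(M_1)$ and $z=V(M_2)$, compute the objections $\Delta_1=z_2-u_2$ and $\Delta_2=u_1-z_1$.
3. Compute the uncertainties $b_i^2=\sum_a\pi_i(a)C(a)^2$.
4. Draw the joint-action from the $\pi_i$ that minimizes $\Delta_i/(1+b_i^2/\xi)$.

We make no claim about running time, since $F$ is arbitrary.

## 4 Theoretical analysis

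**Properties of admissible solutions.** The following two propositions are proved in Appendix B.

**Proposition 1 (Path solutions).** *Every $F^\gamma$ is well defined and admissible. If $X$ and $X'$ define problems and are within Hausdorff distance $\epsilon$, then $\kappa(F^\gamma\langle X\rangle,F^\gamma\langle X'\rangle)\le\epsilon$.*

**Proposition 2.** *Every admissible solution has $\max\{\varphi(\xi),\psi(\xi)\}\ge\xi^{1/3}/2$.*

**Regret analysis.**

**Theorem 1 (Upper bound).** *There is an absolute constant $C_0$ such that, for every admissible $F$, Algorithm 1 gives*
$$R_T(F)\le C_0\,T\ln^2T\cdot\max\{\varphi(A/T),\psi(A/T)\}.$$

*Sketch.* Apply $F$ to the segment joining the two proposals. Its choice is far from at least one endpoint, and IIA turns this into a reward switch. Hence one proposal is either nearly harmless or informative. See Appendix C.

**Lower bounds and classification.**

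**Theorem 2 (Lower bound).** *For every admissible $F$,*
$$R_T(F)\ge\tfrac16\,T\max\{\varphi(A/T),\psi(1/T)\}.$$

*Sketch.* Each switch can be embedded in games that are costly to distinguish and require different play. See Appendix D.

Since $\psi(A/T)\le A\,\psi(1/T)$, the two theorems match up to $O(\ln^2T)$ for fixed action sets. They also match in $A$ whenever $\psi=O(\varphi)$.

**Theorem 3 (Gap).** *Let $F$ be admissible.*

*(a) If $F$ is a path solution, then*
$$\tfrac1{12}A^{1/3}T^{2/3}\le R_T(F)\le2C_0A^{1/3}T^{2/3}\ln^2T.$$

*(b) Otherwise there is $c_F>0$ such that $R_T(F)\ge c_FA^{1/4}T^{3/4}$ for all action sets and all $T\ge A$.*

*Sketch.* Rotate a linear frontier about its selected point by an angle of order $1/n$. If the selection moves by order $1/n$, we obtain a switch of size $1/n^2$ and conflict $1/n$, which gives (b). Otherwise, $n$ such rotations change the slope by a constant while the selection barely moves. A solution that ignores slopes in this way follows a path. See Appendix E.

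**Corollary 1 (Characterization of the EBS).** *A symmetric admissible solution has $R_T(F)=o(T^{3/4})$ if and only if it is the EBS.*

*Proof.* A path solution selects $\gamma(s)$ from the symmetric problem $\{y\in[0,1]^2:y_1+y_2\le s\}$. Symmetry therefore forces $\gamma(s)=(s/2,s/2)$. Apply Theorem 3. ∎

Now suppose rewards must lie in $[0,1]$, as in [1]. For $b<1$, the games with means in $[\frac{1-b}2,\frac{1+b}2]$ rescale to our model with a positive margin and the solution $S\mapsto F(bS)/b$. So regret $o(T^{3/4})$ in that model forces a symmetric admissible solution to equal the EBS on every problem contained in $[0,1)^2$.

**Theorem 4 (Spectrum).** *For every $\beta\in[3/4,1]$, some symmetric admissible solution has $R_T(F)=\tilde\Theta(A^{1-\beta}T^\beta)$. Hence the exponents of admissible solutions are exactly $\{2/3\}\cup[3/4,1]$.*

*Sketch.* Maximize the total advantage minus a multiple of $|y_1-y_2|^k$. For real $k\ge2$, the exponent is $1-1/(2k)$. See Appendix F.

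Finally, the restriction to two players is necessary (Appendix G).

**Proposition 3.** *With three or more players, every efficient and individually rational solution has $R_T(F)\ge T/2$.*

## 5 Conclusion and Future Directions

The rate $T^{2/3}$ is the best available to an efficient solution satisfying IIA. Under symmetry, only the EBS attains it, and the next possible rate is $T^{3/4}$. A statistical requirement can thus replace monotonicity as the reason to choose the EBS.

The logarithmic factors and the exact dependence of the threat term on $A$ remain open. So does a classification without IIA, which would include the Kalai–Smorodinsky solution.

## Appendix A. Conventions and previously known results

Efficiency implies $F_d(X)\in\operatorname{conv}X$. We often use IIA in the following form. If $F_d(X)=y\in Y$ and each point of $Y$ is weakly dominated by a point of $\operatorname{conv}X$, then $F_d(Y)=y$.

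In all lower bounds, the players' rewards are independent and take values in $\{-1,2\}$. The corresponding Bernoulli parameters $(\mu_i+1)/3$ lie in $[1/3,2/3]$. Fix an algorithm and two such games. The divergence decomposition [18, Lemma 15.1] and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\tfrac12\sum_a\mathbb E[N_T(a)]\,\|\mu(a)-\mu'(a)\|_2^2.\tag{1}$$
By Pinsker's inequality, the two expectations of any $[0,T]$-valued statistic differ by at most $T\sqrt{\mathrm{KL}/2}$. This is at most $T/2$ when $\mathrm{KL}\le1/2$.

## Appendix B. On admissible solutions

**Proof of Proposition 1.** A path is 1-Lipschitz, so the largest $s$ with $\gamma(s)\in S$ exists. No point of $S$ exceeds this $\gamma(s)$ in both coordinates, since $s$ could then be increased. If two distinct Pareto optimal points weakly dominated $\gamma(s)$, their midpoint would exceed it in both coordinates. So $F^\gamma$ is well defined and efficient.

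A subproblem containing $F^\gamma(S)$ has the same largest $s$, and $F^\gamma(S)$ remains Pareto optimal in it. This proves IIA.

Let $y,y'$ be the selections for $X,X'$, with path parameters $s,s'$. Suppose, after exchanging $X$ and $X'$ if necessary, that $y_1-y'_1>\epsilon$ and $y'_2-y_2>\epsilon$. Some $v\in\operatorname{conv}X$ has $v_2\ge y'_2-\epsilon>y_2$.

If $y_1>\gamma_1(s)$, a small step from $y$ toward $v$ would exceed $\gamma(s)$ in both coordinates. Hence $y_1=\gamma_1(s)$. Likewise $y'_2=\gamma_2(s')$. It follows that $\gamma_1(s)>\gamma_1(s')$ and $\gamma_2(s')>\gamma_2(s)$, which contradicts monotonicity. ∎

**Proof of Proposition 2.** Put $\eta=\xi^{1/3}$, $p=(0,1)$ and $q=(\eta,0)$. Write $r=F_0\{p,q\}=(t\eta,1-t)$.

If $t\ge1/2$, then $(0,p,(0,1-t),r)$ is a reward switch with gain at least $\eta/2$, loss at least $1/2$ and size at most $\eta$. So $\varphi(\xi)\ge\eta/2$.

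If $t<1/2$, then $F_0\{r,q\}=r$ by IIA, while $F_{(\eta,0)}\{r,q\}=q$ by individual rationality. This threat switch has size $\eta$ and conflict at least $\eta/2$. So $\psi(\xi)\ge\eta/2$. ∎

## Appendix C. Proof of Theorem 1

After the initial phase, $C(a)^2\le\xi/(2\rho)$ for every $a$. The maximin value is 1-Lipschitz in the means. So the maximin values of two plausible games differ by at most $\eta_0=\sqrt{\xi/(2\rho)}$. Since $\xi/\eta_0^2>\rho\ge\psi(\xi)$,
$$\text{every threat switch of size at most }\eta_0\text{ has conflict at most }\rho.\tag{2}$$
Also, the mean rewards of $\pi_i$ in two plausible games differ by at most $\sum_a\pi_i(a)C(a)\le b_i$.

**Lemma 1 (One proposal is acceptable).** *For at least one $i$, we have $\Delta_i\le4\rho(1+b_i^2/\xi)$.*

*Proof.* We may assume $\Delta_1,\Delta_2>4\rho$. Let
$$y(t)=(1-t)z+tu,\quad d^z=SV(M_2),\quad d^u=SV(M_1),\quad d^0=(d^z_1,d^u_2).$$
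We have $z\ge d^z$ and $u\ge d^u$. We also have $z\ge d^0$, because $z_2>u_2$. Hence there are $t^z,t^0,t^u\in[0,1]$ with
$$F_{d^z}\{z,u\}=y(t^z),\qquad F_{d^0}\{z,u\}=y(t^0),\qquad F_{d^u}\{z,u\}=y(t^u).$$

If $t^z\ne t^0$, IIA makes $(d^z,d^0,y(t^z),y(t^0))$ a threat switch. Its conflict is $|t^z-t^0|\min\{\Delta_1,\Delta_2\}$. By (2), $|t^z-t^0|<1/4$. In the same way $|t^u-t^0|<1/4$. Therefore $t^z>1/4$ or $t^u<3/4$.

Suppose $t=t^z>1/4$. Let $u'$ be the coordinatewise minimum of $u$ and the mean reward of $\pi_1$ in $M_2$. Put $q=y(t)$ and $q'=(1-t)z+tu'$. Then $q'\le q$ and $\|q-q'\|\le b_1$.

IIA applied to $M_2$ gives $F_{d^z}\{z,q'\}=z$. IIA applied to $\{z,u\}$ gives $F_{d^z}\{z,q\}=q$. This is a reward switch with gain $t\Delta_2>\rho$ and loss $t\Delta_1$. Since $\varphi(\xi)\le\rho$,
$$t\Delta_1\min\{1,\xi/b_1^2\}\le\rho,$$
which proves the claim for $i=1$.

If $t^u<3/4$, exchange the roles of the players and replace $t$ by $1-t^u$. This proves the claim for $i=2$. ∎

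**Regret in one round.** Suppose the true game $M$ is plausible. Then $V_1(M)\le u_1+\rho$ and $V_2(M)\le z_2+\rho$. Playing $\pi_i$ therefore gives each player expected regret at most
$$\rho+\max\{\Delta_i,0\}+b_i.$$
Proposition 2 gives $\xi\le8\rho^3$, so $b_i\le\eta_0\le2\rho$. By Lemma 1, the selected policy has regret at most $7\rho+4\rho\,b^2/\xi$, where $b$ is its uncertainty.

**Summing over rounds.** Given the past, $b^2$ is the expectation of $C(a_t)^2$. Summing $\lambda/N$ over the plays of each joint-action bounds the expected total of $b^2$ by $\lambda A(1+\ln T)$.

By Hoeffding's inequality and a union bound, $M$ ever fails to be plausible with probability at most $4ATe^{-\lambda/72}=1/T$. Such rounds contribute at most $1$ in expectation. The initial phase lasts at most $2\lambda\rho T+A$ rounds. Each player's regret is thus at most
$$2\lambda\rho T+A+7\rho T+4\lambda\rho T(1+\ln T)+1.$$
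Finally, $A=\xi T\le2\rho T$ and $\lambda=O(\ln T)$. ∎

## Appendix D. Proof of Theorem 2

Fix an algorithm with worst-case regret $R$.

**Reward switches.** Take a switch $(d,p,q',q)$. Give mean $d$ to every entry of the first row and the first column. Each player can then secure its coordinate of $d$, and can be held to it, so $SV=d$. Number the other entries $1,\dots,K$. Since each player has at least three actions, $K-1\ge A/3$.

In game $M^0$, entry 1 has mean $p$ and entries $2,\dots,K$ have mean $q'$. Game $M^j$, for $j\ge2$, raises entry $j$ to $q$. Then $V(M^0)=p$ and $V(M^j)=q$.

Let $N$ count the plays of entry 1, and put $m=\mathbb E_0[T-N]$. Every other entry is weakly dominated by $q$. The regret of the player who prefers $p$ in $M^0$, and that of the other player in $M^j$, give
$$R\ge Dm,\qquad R\ge G\,\mathbb E_jN.$$

If $m\ge\min\{T/4,\,A/(6\epsilon^2)\}$, we use the first inequality. Otherwise choose $j\ge2$ that is played at most $3m/A$ times in expectation under $M^0$. By (1), $\mathrm{KL}\le3m\epsilon^2/A\le1/2$. Thus $\mathbb E_jN\ge T-m-T/2\ge T/4$. In both cases,
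$$R\ge\frac T6\min\Big\{G,\ D,\ \frac{DA}{T\epsilon^2}\Big\}.$$

**Threat switches.** Take a switch $(d,d',p,q)$ with conflict $\kappa$. Assume that $d,d'$ differ in coordinate 1, as the other case exchanges the players' roles. By exchanging $(d,p)$ with $(d',q)$ if needed, assume $p_2>q_2$. Adding $1-p_2$ to all second coordinates preserves the switch, so assume $p_2=1$.

Let $h=(\max\{d_1,d'_1\},d_2)$. Since $q_1>p_1\ge d_1$ and $q\ge d'$, we have $h\le q$. Consider the means
$$\begin{pmatrix}(\theta,0)&h&h\\(0,0)&q&p\end{pmatrix},$$
with rows and columns repeated to reach the required size.

Row 1 and column 1 show that $SV_1=\theta$. Column 2 and row 1 show that $SV_2=d_2$. For $\theta\in\{d_1,d'_1\}$, every entry other than $p$ is weakly dominated by $q$. So the game $M$ with $\theta=d_1$ has value $p$, and the game $M'$ with $\theta=d'_1$ has value $q$.

Let $N$ count the plays of $p$, and let $J$ count the plays of $(\theta,0)$. Player 2's regret in $M$ and player 1's regret in $M'$ give
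$$R\ge\mathbb EJ,\qquad R\ge\kappa\,\mathbb E[T-N],\qquad R\ge\kappa\,\mathbb E'N.$$
If $R\le1/\eta^2$, then (1) gives $\mathrm{KL}\le1/2$. Adding the last two inequalities then yields $2R\ge\kappa T/2$. Hence $R\ge\min\{\kappa T/4,\,1/\eta^2\}$.

Taking suprema over both kinds of switch proves the theorem. ∎

## Appendix E. Proof of Theorem 3

### E.1 Path solutions

By Proposition 1, a reward switch has $\min\{G,D\}\le\epsilon$. A threat switch has $\kappa(p-d,q-d')\le\eta$, and hence $\kappa(p,q)\le2\eta$. Both moduli are therefore at most $\sup_\epsilon\min\{2\epsilon,\xi/\epsilon^2\}\le2\xi^{1/3}$.

For the lower bound, let $s=\xi^{1/3}$ and $q=\gamma(s)$. Suppose $q_1\ge s/2\ge q_2$, the other case being analogous. With $d=q'=0$ and $p=(0,1)$, we obtain a reward switch. Its gain is at least $s/2$, its loss is at least $1/2$, and its size is at most $s$. So $\varphi(\xi)\ge\xi^{1/3}/2$.

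Theorems 1 and 2 now give (a).

### E.2 All other solutions

Let $\omega(\epsilon)\ge0$ be the supremum of the conflicts of reward switches with $d=0$ and size at most $\epsilon$. It is nondecreasing, and $\varphi(\xi)\ge\omega(\sqrt\xi)$.

If $\liminf_{\epsilon\to0}\omega(\epsilon)/\sqrt\epsilon>0$, then $\omega(\epsilon)\ge c\sqrt\epsilon$ on $(0,1]$ for some $c>0$, and Theorem 2 gives (b). It remains to assume
$$\liminf_{\epsilon\to0}\omega(\epsilon)/\sqrt\epsilon=0\tag{3}$$
and to show that $F$ is a path solution. Note that (3) implies $\omega(\epsilon)\to0$ as $\epsilon\to0$.

A *weight* is a vector $w$ with positive coordinates summing to one. For $c\in[0,1]$, put
$$B(w,c)=\{y\in[0,1]^2:w\cdot y\le c\},\qquad f(w,c)=F(B(w,c)).$$
Efficiency gives $w\cdot f(w,c)=c$.

**Lemma 2.** *Let $\min_iw_i\ge m>0$ and $p=f(w,c)$. If $q\in[0,1]^2$ satisfies $F_0\{p,q\}=q$ and $|w\cdot(q-p)|\le\tau$, then*
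$$m\|q-p\|\le\omega(\tau/m)+\tau.$$

*Proof.* Assume $m\|q-p\|>\tau$, since otherwise there is nothing to prove. The coordinates of $q-p$ then have opposite signs. Each has absolute value at least $m\|q-p\|-\tau$, so $\kappa(p,q)\ge m\|q-p\|-\tau$.

We have $w\cdot q>c$, since otherwise IIA would give $F_0\{p,q\}=p$. Let $q'=cq/(w\cdot q)$. Then $q'\le q$ and $q'\in B(w,c)$, so $F_0\{p,q'\}=p$. Moreover,
$$\|q-q'\|=\frac{(w\cdot q-c)\|q\|}{w\cdot q}\le\frac\tau m.$$
Thus $\kappa(p,q)\le\omega(\tau/m)$. ∎

**Lemma 3.** *Under (3), $f$ is continuous.*

*Proof.* Let $w,w'$ have coordinates at least $m$, and put $\tau=\|w-w'\|_1+|c-c'|$. The problem $B(w,\min\{1,c+\tau\})$ contains both $B(w,c)$ and $B(w',c')$. Let $q$ be its selection.

By IIA, $F_0\{p,q\}=q$ for $p=f(w,c)$ and for $p=f(w',c')$. Also $|w\cdot q-c|\le\tau$ and $|w'\cdot q-c'|\le2\tau$. By Lemma 2, both points lie within $(\omega(2\tau/m)+2\tau)/m$ of $q$. This tends to zero with $\tau$. ∎

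**Lemma 4 (Slopes do not matter).** *Under (3), if $p=f(w,c)$, then $f(w',w'\cdot p)=p$ for every weight $w'$.*

*Proof.* Let $m$ be the smallest coordinate of $w$ and $w'$, and fix $\theta>0$. There is an integer $n$ with
$$\omega\Big(\frac{2\theta}{mn^2}\Big)+\frac{2\theta}{n^2}<\frac{m\theta}n.\tag{4}$$
Indeed, take $n=\lceil\sqrt{2\theta/(m\epsilon)}\rceil$ along a sequence $\epsilon\to0$ realizing (3). The left side is then $o(1/n)$.

Define
$$w^j=w+\tfrac jn(w'-w),\qquad p^0=p,\qquad p^{j+1}=f(w^{j+1},w^{j+1}\cdot p^j).$$
Each selection lies on its budget line, so $p^j=f(w^j,w^j\cdot p^j)$ for all $j$.

We claim that $\|p^{j+1}-p^j\|<\theta/n$. Suppose not. By Lemma 3, there is a weight $v$ between $w^j$ and $w^{j+1}$ for which $q=f(v,v\cdot p^j)$ lies at distance exactly $\theta/n$ from $p^j$. IIA gives $F_0\{p^j,q\}=q$. Since $v\cdot(q-p^j)=0$,
$$|w^j\cdot(q-p^j)|=|(w^j-v)\cdot(q-p^j)|\le2\theta/n^2.$$
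Lemma 2 now contradicts (4), which proves the claim.

Thus $\|p^n-p\|<\theta$ and $p^n=f(w',w'\cdot p^n)$. Let $\theta\to0$ and apply Lemma 3. ∎

**Recovering the path.** Define $\gamma(s)=f((\frac12,\frac12),\frac s2)$, so that $\gamma_1(s)+\gamma_2(s)=s$.

If $y\in[0,1]^2$ and $\kappa(\gamma(s),y)>0$, some weight $w$ has $w\cdot y=w\cdot\gamma(s)$. Lemma 4 and IIA then give
$$F_0\{\gamma(s),y\}=\gamma(s).\tag{5}$$
Two points of $\gamma$ cannot have positive conflict, because (5) would select both. So $\gamma$ is nondecreasing, and it is a path.

Finally, let $\gamma(s)\in S$ and $y=F(S)$. IIA gives $F_0\{\gamma(s),y\}=y$. By (5), the two points are comparable. Efficiency then gives $y\ge\gamma(s)$. Hence $F=F^\gamma$. ∎

## Appendix F. Proof of Theorem 4

Fix a real $k\ge2$. Constants in this section may depend on $k$. Let
$$W(y)=y_1+y_2-\frac{|y_1-y_2|^k}{2k}.$$
On $[0,1]^2$, its partial derivatives lie in $[1/2,3/2]$ and sum to 2.

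Clarkson's inequality states that $\frac{|s|^k+|t|^k}2\ge|\frac{s+t}2|^k+|\frac{s-t}2|^k$ for real $s,t$. So for all $p,q\in\mathbb R^2$,
$$W\Big(\frac{p+q}2\Big)\ge\frac{W(p)+W(q)}2+\alpha\Lambda^k,\tag{6}$$
where $\alpha=2^{-k}/(2k)$ and $\Lambda=|(p_1-p_2)-(q_1-q_2)|$.

By (6), two maximizers of $W$ on a problem have the same difference of coordinates. They then have the same sum, so the maximizer is unique. Selecting it defines a symmetric admissible solution $F$.

**Upper bound on $\varphi$.** Take a reward switch and subtract $d$ from all its points. Then $p,q\ge0$ and $\Lambda=G+D$. From $W(q)\ge W(p)$ and the derivative bounds, we get $D\le3G$.

Let $y'=(p+q')/2$. There are two cases.

- If $y'\ge0$, then $W(y')\le W(p)$. By (6), $\alpha D^k\le W(\frac{p+q}2)-W(y')\le\epsilon$.
- If $y'_i<0$ for some $i$, then $|p_i-q_i|\le p_i+q_i<\epsilon$. So $\min\{G,D\}<\epsilon$, and hence $D<3\epsilon$.

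In both cases $D=O(\epsilon^{1/k})$. Maximizing $\epsilon^{1/k}\min\{1,\xi/\epsilon^2\}$ over $\epsilon$ gives $\varphi(\xi)=O(\xi^{1/(2k)})$.

**Upper bound on $\psi$.** Take a threat switch with $\kappa(p,q)>2\eta$. The midpoint of $p$ and $q$ then weakly dominates both $d$ and $d'$. Comparing it with each selection and using (6) gives
$$W(p-d)-W(q-d)\ge2\alpha\Lambda^k,\qquad W(q-d')-W(p-d')\ge2\alpha\Lambda^k.$$
When we add these inequalities, the linear terms cancel. What remains on the left is a mixed second difference of $|s|^k/(2k)$ on $[-2,2]$, with increments $\Lambda$ and $\eta$. It is therefore $O(\Lambda\eta)$.

Hence $\kappa(p,q)\le\Lambda=O(\eta^{1/(k-1)})$. This bound on $\kappa(p,q)$ also holds when $\kappa(p,q)\le2\eta$. Consequently,
$$\psi(\xi)=O(\xi^{1/(2k-1)})=O(\xi^{1/(2k)}).$$

**Lower bound on $\varphi$.** Let $L=\xi^{1/(2k)}/4$ and $\epsilon=(2L)^k/4$. Then $\epsilon\le\min\{L/2,\sqrt\xi\}$. Take
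$$d=0,\quad p=(\tfrac12,\tfrac12),\quad q'=p+(L,-L),\quad q=q'+(\epsilon,\epsilon).$$
The function $W$ decreases from $p$ to $q'$. On the other hand,
$$W(p+t(q-p))=1+2\epsilon t-\frac{(2Lt)^k}{2k}$$
increases on $[0,1]$. So this is a reward switch with $G,D\ge L/2$, and $\varphi(\xi)\ge\xi^{1/(2k)}/8$.

Theorems 1 and 2 give the claimed rate with $\beta=1-1/(2k)$. This covers $[3/4,1)$.

For $\beta=1$, maximize $y_1+y_2$ and break ties by minimizing $|y_1-y_2|$. This solution is symmetric and admissible. The same points, with $L=1/4$ and $\epsilon=\min\{1/8,\sqrt\xi\}$, form a switch that shows $\varphi(\xi)\ge1/8$. Hence $T/48\le R_T(F)\le T$.

Theorem 3 supplies the exponent $2/3$ and excludes all other exponents below $3/4$. ∎

## Appendix G. Proof of Proposition 3

Players beyond the third always have mean reward zero. Give each player an action that forces the mean $d=(\frac12,0,0)$, so that $SV=d$. Choose two joint-actions $a,b$ in which nobody uses this action, and give all others mean $d$. Define two games by
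$$M:\ \mu(a)=(\tfrac12,1,0),\quad \mu(b)=(\tfrac12-\epsilon,0,1),$$
$$M':\ \mu(a)=(\tfrac12-\epsilon,1,0),\quad \mu(b)=(\tfrac12,0,1).$$

Player 1's individual rationality excludes $b$ in $M$ and excludes $a$ in $M'$. Efficiency then forces $V(M)=(\frac12,1,0)$ and $V(M')=(\frac12,0,1)$.

Player 2's regret in $M$ is $T-\mathbb EN_T(a)$. Player 3's regret in $M'$ is at least $\mathbb E'N_T(a)$. By (1) and Pinsker's inequality, $\mathbb E'N_T(a)-\mathbb EN_T(a)\to0$ as $\epsilon\to0$. So every algorithm has worst-case regret at least $T/2$. ∎
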